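# Cauchy and Voigt limit laws for the spikes of a large sample covariance matrix with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized spiked population model when dimension and sample size are proportional and the noise has tail index $a\in(2,4)$. A distant spike is then surrounded by about $n^{2-a/2}$ noise outliers. We determine how its population eigenvector is distributed over the sample spectrum. For $a<3$ the distribution is a nonrandom Cauchy profile with explicit center and width, and the largest squared overlap of an outlier is $n^{a-3+o(1)}$. For $a=3$ the eigenvector splits into random macroscopic pieces, whose mean profile is exactly the convolution of a normal and a Cauchy law. One formula covers every $a$, jointly with the trace, for a general noise covariance. The proof rests on a local law for the noise outliers that holds down to their mean spacing.

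## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^p$ with covariance matrix $\Sigma_p$, and let
$$S_n=\frac1n\sum_{t=1}^nX_tX_t^{\mathsf T}$$
have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and unit eigenvectors $v_1,\dots,v_p$. A basic question about principal components is where, in this decomposition, a given eigenvector of $\Sigma_p$ is to be found.

For the spiked model of Johnstone (2001) with light-tailed data, the answer is well known (Baik et al., 2005; Paul, 2007; Bai and Yao, 2008, 2012). A distant spike $\alpha_k$ with eigenvector $u_k$ produces one outlier $\lambda_k$ near a point $\psi_k$. This outlier is asymptotically normal, and $\langle u_k,v_k\rangle^2$ has a positive limit $\rho_k$. Li, Han and Yao (2020) proved that $\lambda_k$ is asymptotically independent of $\operatorname{Tr}S_n$, and used this to calibrate Johnson–Graybill-type tests. Zhang et al. (2022) extended the independence to linear spectral statistics. These results require a finite fourth moment.

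Li, Han and Yao relate their theorem to the theory of sums and maxima, and to work on heavy-tailed covariance matrices. In that setting the largest eigenvalues are created by the largest entries of the data (Auffinger et al., 2009; Heiny and Mikosch, 2017). Each such entry acts as a perturbation of finite rank (Biroli et al., 2007). Diaconu (2022) studied the top eigenvalue when a spike is also present, and Ding et al. (2020) recovered the spike by other methods than principal components. These works do not describe the spectrum near $\psi_k$, which now lies deep inside a cloud of noise outliers. The question has practical content, since stock returns have a tail index close to 3 (Gopikrishnan et al., 1998).

The right object is the spectral measure
$$\mu_k=\sum_i\langle u_k,v_i\rangle^2\,\delta_{\lambda_i},$$
whose macroscopic limit has an atom at $\psi_k$; see Noiry (2021). We resolve this atom. Draw an outlier $\lambda_k^*$ with probability proportional to its squared overlap with $u_k$. For light-tailed data, $\lambda_k^*=\lambda_k$ with probability tending to one. We prove that for every tail index $a\in(2,4)$,
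$$\lambda_k^*\ \overset{d}{\approx}\ \psi_k+\frac{\tau_k}{\sqrt n}\,\mathsf Z+\Gamma_k\Big(\mathsf C-\cot\frac{\pi a}2\Big),\qquad \Gamma_k\asymp n^{1-a/2},\tag{1.1}$$
asymptotically independently of the trace. Here $\mathsf Z$ is standard normal, $\mathsf C$ is an independent standard Cauchy variable, and all constants are explicit. The law on the right is called a Voigt law. For $a<3$ the Cauchy profile is already present in a single data set. For $a=3$ the two terms have the same order and the profile stays random.

Cauchy (Breit–Wigner) profiles are familiar in physics, and have been proved for a deterministic diagonal matrix perturbed by a Wigner matrix (Benigni, 2020). Here the surrounding levels are themselves interacting outliers, and their density must first be determined at very small scales. We do this through a sum rule: suitably weighted dilations of the large entries move almost every outlier at unit speed. The argument builds on the dilation proof of Wegner estimates (Hislop and Klopp, 2002) and on the use of interlacing for higher moments (Combes et al., 2009). At $a=3$ the sum rule also gives local translation invariance. We then use the observation of Aizenman and Warzel (2015) that translation invariance of a Herglotz function forces a Cauchy law. The block decomposition follows Li, Han and Yao (2020).

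Throughout, $c$ and $C$ are positive constants that may change from line to line. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Section 2 sets up the model and Section 3 states the results. Section 4 applies them to Johnson–Graybill ratios and to the number of components to retain. Section 5 contains the proofs.

## 2 The spiked model with heavy-tailed noise and preliminaries

Let $m$ be fixed, $p'=p-m$, and
$$\Sigma_p=\begin{pmatrix}\Lambda&0\\0&V\end{pmatrix},\qquad (X_1,\dots,X_n)=\Sigma_p^{1/2}\begin{pmatrix}Y_1\\Y_2\end{pmatrix},$$
where $Y_1$ is $m\times n$ and $Y_2$ is an independent $p'\times n$ matrix. We assume:

1. $p/n\to y\in(0,\infty)$.
2. $cI\le V\le CI$, the empirical spectral distribution of $V$ converges to $H$, and $\|V\|\to\sup\operatorname{supp}H$.
3. The entries of $Y_1$ are i.i.d. and sub-Gaussian, with mean 0, variance 1 and fourth moment $\nu_4$.
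4. The entries of $Y_2$ are i.i.d. with variance 1 and an even, positive $C^1$ density $f$. For some $a\in(2,4)$, $c_0>0$ and $\delta\in(0,4-a)$,
$$f(x)=\frac{ac_0}{2}|x|^{-1-a}\big(1+O(|x|^{-\delta})\big)\quad(|x|\to\infty),\qquad |xf'(x)|\le Cf(x).$$
5. $\Lambda$ is fixed, with eigenvalues $\alpha_1>\dots>\alpha_m>\sup\operatorname{supp}H$, and $y\int t^2(\alpha_m-t)^{-2}dH(t)<1$.

Assumption 4 holds for the standardized Student law with $a$ degrees of freedom. No condition is placed on the eigenvectors of $V$. The unit eigenvectors $u_k=(u_{ik})_i$ of $\Lambda$ are extended by zeros to $\mathbb R^p$.

We use the finite-$n$ spike function
$$\psi(w)=w+\frac wn\operatorname{Tr}V(w-V)^{-1}.$$
Let $\underline s(z)$ be the companion Marčenko–Pastur transform, so that $w(z)=-1/\underline s(z)$ solves $\psi(w)=z$. Let $\lambda_+$ be the right edge of the limiting spectral distribution. Near any compact subinterval of $(\lambda_+,\infty)$, for large $n$, the function $w$ is analytic and bounded. On the interval, $w\ge\|V\|+c$ and $w'\asymp1$ (Silverstein and Choi, 1995).

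Put $\psi_k=\psi(\alpha_k)$ and $\psi_k'=\psi'(\alpha_k)$, so that $\underline s'(\psi_k)=1/(\alpha_k^2\psi_k')$. The classical overlap and variance are
$$\rho_k=\frac{\alpha_k\psi'_k}{\psi_k},\qquad \tau_k^2=2\alpha_k^2\psi_k'+(\nu_4-3)\,\alpha_k^2\psi_k'^2\sum_iu_{ik}^4 .$$
The tails enter through
$$\epsilon_n=c_0n^{1-a/2},\qquad g_j(w)=[V(w-V)^{-1}]_{jj},\qquad \varrho(z)=-\frac{d}{dz}\,\frac1n\sum_{j=1}^{p'}g_j(w(z))^{a/2}.$$
On compact subintervals of $(\lambda_+,\infty)$ we have $g_j\asymp1$ and $\varrho\asymp1$. The width in (1.1) is
$$\Gamma_k=\frac{\pi\epsilon_n\varrho(\psi_k)}{\underline s'(\psi_k)}=\frac{\pi a}{2}\,\epsilon_n\,\frac{\alpha_k^2}{n}\sum_{j=1}^{p'}g_j(\alpha_k)^{a/2-1}\,[V(\alpha_k-V)^{-2}]_{jj}.$$

Fix a compact interval $J\subset(\lambda_+,\infty)$ whose interior contains every $\lim\psi_k$. Given the data, $\lambda_k^*$ is drawn from $\mu_k(\,\cdot\cap J)/\mu_k(J)$. If $\mu_k(J)=0$, set $\lambda_k^*=\psi_k$.

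## 3 Main results

Assumptions 1–5 are in force. Normalize the trace by
$$T_n=\frac{\operatorname{Tr}S_n-\operatorname{Tr}\Sigma_p}{b_n},\qquad b_n=\frac1n\Big(c_0n\sum_jV_{jj}^{a/2}\Big)^{2/a}\asymp n^{4/a-1}.$$
Let $T$ be the centered $a/2$-stable variable whose Lévy measure lives on $(0,\infty)$ and has tail $x^{-a/2}$. Let $\mathcal V_k$ be the distribution function of the right side of (1.1).

**Theorem 3.1.** *For every $a\in(2,4)$ and $k\le m$, we have $\mu_k(J)=\rho_k+o_{\mathbb P}(1)$ and*
$$\sup_{x,x'}\big|\mathbb P(\lambda_k^*\le x,\ T_n\le x')-\mathcal V_k(x)\,\mathbb P(T\le x')\big|\to0 .$$

For $a>3$ the Cauchy term is negligible, and the classical normal limit remains. For $a<3$ the Cauchy term dominates, and no averaging over the data is needed.

**Theorem 3.2.** *Let $2<a<3$.*

*(a) In probability,*
$$\sup_x\Big|\mu_k\Big(J\cap\big(-\infty,\ \psi_k+\Gamma_k(x-\cot\tfrac{\pi a}2)\big]\Big)-\rho_k\Big(\frac12+\frac{\arctan x}{\pi}\Big)\Big|\to0 .$$

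*(b) For every $\gamma>0$, with probability tending to one,*
$$c\,n^{a-3}\le\max_{\lambda_i\in J}\langle u_k,v_i\rangle^2\le n^{a-3+\gamma}.$$

At $a=3$ the profile is different. Let $o_1\ge o_2\ge\cdots$ be the squared overlaps $\langle u_k,v_i\rangle^2$ with $\lambda_i\in J$, in decreasing order.

**Theorem 3.3.** *Let $a=3$. Then*
$$\lim_{r\to\infty}\liminf_n\mathbb P(o_1+\dots+o_r>\rho_k-\varepsilon)=1\quad\text{for every }\varepsilon>0,$$
$$\lim_{\varepsilon\to0}\liminf_n\mathbb P(o_r>\varepsilon)=1\quad\text{for every }r\ge1 .$$

Thus boundedly many components carry nearly all of $\rho_k$, but no fixed number carries all of it.

These results rest on a local law for the noise block $S_{22}=n^{-1}V^{1/2}Y_2Y_2^{\mathsf T}V^{1/2}$. Let $N(I)$ count its eigenvalues in $I$, and put $\bar N(I)=n\epsilon_n\int_I\varrho$. By interlacing, the count for $S_n$ differs from $N(I)$ by at most $m$.

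**Theorem 3.4.** *There are $c>0$ and events $\mathcal A_n$ with $\mathbb P(\mathcal A_n)\to1$ such that, conditionally on $\mathcal A_n$, for all intervals $I\subset J$ and all $r\ge1$,*
$$|\mathbb EN(I)-\bar N(I)|\le Cn^{-c}\big(1+\bar N(I)\big),$$
$$\|N(I)-\bar N(I)\|_{L^r}\le C_r\big(1+\bar N(I)^{1/2}+n^{-c}\bar N(I)\big).$$

In particular $N(I)/\bar N(I)\to1$ in probability whenever $\bar N(I)\to\infty$. This is the smallest possible scale.

**Remark 3.1.** The width $\Gamma_k$ depends on the eigenvectors of $V$, and not only on $H$. At $a=3$ we identify the mean of the random profile. We do not identify the joint limit law of the $o_r$.

## 4 Application

In applications the spike is often spread over all coordinates, and all variables have the same tails. Consider therefore
$$X_t=\Sigma_p^{1/2}Y_t,\qquad\Sigma_p=I+(\alpha-1)uu^{\mathsf T},\qquad\alpha>1+\sqrt y,\tag{4.1}$$
where all coordinates of $Y_t$ are i.i.d. with density $f$, and $u$ is a deterministic unit vector with $\|u\|_\infty\le Cp^{-1/2}$. Define $\lambda^*$ from $u$ as before, and write $y_n=p/n$.

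**Corollary 4.1.** *In model (4.1), Theorems 3.2(a) and 3.3 hold with*
$$\psi=\alpha+\frac{y_n\alpha}{\alpha-1},\quad\psi'=1-\frac{y_n}{(\alpha-1)^2},\quad\rho=\frac{\alpha\psi'}\psi,\quad\Gamma=\frac{\pi a}2\,\frac{\epsilon_n\,\psi}{(\alpha-1)^{a/2-1}} .$$
*For every $a\in(2,4)$, both $\lambda^*$ and the ratio $\lambda^*/(p^{-1}\operatorname{Tr}S_n)$ satisfy (1.1) in Kolmogorov distance, with $\tau^2=2\alpha^2\psi'$.*

For Student data with three degrees of freedom, $f(x)=\frac2\pi(1+x^2)^{-2}$, and
$$\sqrt n\Big(\frac{\lambda^*}{p^{-1}\operatorname{Tr}S_n}-\psi\Big)\ \overset d\approx\ \sqrt{2\alpha^2\psi'}\;\mathsf Z+\frac{2\psi}{\sqrt{\alpha-1}}\;\mathsf C .$$
With $\alpha=5$ and $y=1/2$, the two coefficients are $6.96$ and $5.625$. The usual normal 95% interval then contains, in the limit and on average, less than 76% of the mass $\rho$. Note that $\lambda^*$ is not a statistic. It describes which sample ratios belong to the signal.

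Theorem 3.2 also says how many components must be retained to capture a spike. Return to the model of Section 2. Let $r_k$ be the number of sample eigenvalues above $\psi_k-\Gamma_k\cot\frac{\pi a}2$, and let $d_k=n\epsilon_n\varrho(\psi_k)\Gamma_k\asymp n^{3-a}$. By Theorem 3.4, $r_k\ge cn^{2-a/2}$ with probability tending to one.

**Corollary 4.2.** *For $2<a<3$ and $x\in\mathbb R$,*
$$\sum_{i\le r_k+xd_k}\langle u_k,v_i\rangle^2=\rho_k\Big(\frac12+\frac{\arctan x}\pi\Big)+o_{\mathbb P}(1).$$

## 5 Proofs

### 5.1 Estimates away from the real axis

For a real $p'\times n$ matrix $A$, put
$$D=\begin{pmatrix}V^{-1}&0\\0&I_n\end{pmatrix},\qquad\mathcal H(A)=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix},\qquad R_A(\sigma)=(\sigma D-\mathcal H(A))^{-1}.$$
The index $j$ refers to the first block, $t$ to the second, and $q$ to either. We have
$$R_A(\sigma)=\sum_i\frac{\phi_i\phi_i^{\mathsf T}}{\sigma-\sigma_i},\qquad\mathcal H(A)\phi_i=\sigma_iD\phi_i,\qquad\phi_i^{\mathsf T}D\phi_l=\delta_{il}.$$
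The positive $\sigma_i$ are the nonzero singular values of $V^{1/2}A$. With $z=\sigma^2$, the lower right block of $R_A$ is $-\sigma(A^{\mathsf T}VA-z)^{-1}$. Define
$$\Pi(\sigma)=\operatorname{diag}\Big(\frac w\sigma V(w-V)^{-1},\ \frac\sigma wI_n\Big),\qquad w=w(z),$$
so that $\Pi_{jj}\Pi_{tt}=g_j(w)$. Also let
$$G(z)=(n^{-1}Y_2^{\mathsf T}VY_2-z)^{-1},\qquad m_n(z)=n^{-1}\operatorname{Tr}G(z).$$

In this subsection $z$ lies in a small fixed neighborhood of a compact subinterval of $(\lambda_+,\infty)$, and $\eta=\Im z>0$. Thus $\|R_A\|\le C/\eta$. If $\sqrt nA$ is standard Gaussian, the local laws outside the spectrum of Knowles and Yin (2017, Section 3) give, for unit vectors $e,e'$,
$$\mathbb E|e^{\mathsf T}(R_A-\Pi)e'|^2+\mathbb E\big|n^{-1}\operatorname{Tr}(A^{\mathsf T}VA-z)^{-1}-\underline s\big|\le Cn^{-3/4}\eta^{-C}.\tag{5.1}$$

**Lemma 5.1.** *Let the $\sqrt nA_{jt}$ be independent and symmetric, with variances $1+O(n^{-c'})$ and bounded moments of order $2+c'$, where $0<c'\le1$. Then $\mathbb E|e^{\mathsf T}(R_A-\Pi)e'|^2\le Cn^{-c'/2}\eta^{-C}$. This remains true if one entry is set to zero.*

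*Proof.* Take each entry from $A$ with probability $\theta$ and from a Gaussian matrix otherwise. Let $\Phi=|e^{\mathsf T}(R-\Pi)e'|^2$ for the resulting matrix. Then $\partial_\theta\mathbb E\Phi$ is the sum over $(j,t)$ of the differences between the expectations under the two laws of that entry.

Let $R^s$ be the resolvent when the entry equals $s$, and put $P=e_je_t^{\mathsf T}+e_te_j^{\mathsf T}$. We have
$$R^s=R^0+sR^0PR^0+s^2R^0PR^sPR^0,\qquad\|R^s-R^0\|\le C\eta^{-2}\min(|s|,1).$$
Let $\Delta_{jt}=\sum_{q\in\{j,t\}}(|(R^0e)_q|^2+|(R^0e')_q|^2)$. It follows that
$$\Phi(s)=\Phi(0)+a_1s+a_2s^2+O\big(\eta^{-C}\Delta_{jt}\,s^2\min(|s|,1)\big),\qquad|a_2|\le C\eta^{-C}\Delta_{jt}.$$
So the entry contributes at most $Cn^{-1-c'/2}\eta^{-C}\,\mathbb E\Delta_{jt}$.

The actual entry is independent of $R^0$, and has modulus at most 1 with probability at least $1/2$. On that event, $R^0=R^s-sR^0PR^s$ bounds $\Delta_{jt}$ by $C\eta^{-2}$ times the same expression for the actual resolvent. Hence $\sum_{j,t}\mathbb E\Delta_{jt}\le Cn\eta^{-4}$. Integrating in $\theta$ and using (5.1) proves the bound. The last assertion follows from the estimate on $R^s-R^0$. ∎

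Put $\ell_n=\max(n^{-1/2},n^{1-a/2})$ and $\chi_a=\pi(\cot\frac{\pi a}2+\mathrm i)$.

**Lemma 5.2.** $\ \mathbb E|m_n(z)-\underline s(z)-\chi_a\epsilon_n\varrho(z)|\le C\ell_nn^{-c}\eta^{-C}$.

*Proof.* Let $\mathcal L=\sum_i\log(\sigma-\sigma_i)$. Changing an entry from $0$ to $s$ multiplies $\det(\sigma D-\mathcal H(A))$ by
$$(1-sR^0_{jt})^2-s^2R^0_{jj}R^0_{tt}=(1-s\gamma_+)(1-s\gamma_-),\qquad\gamma_\pm=R^0_{jt}\pm(R^0_{jj}R^0_{tt})^{1/2}.\tag{5.2}$$
This does not vanish for real $s$. So $\mathcal L$ increases by $l(s)=\sum_\pm\log(1-s\gamma_\pm)$, with principal branches.

Let $f_0$ be the standard normal density. Both $f$ and $f_0$ are even with variance 1. The difference between the means of $l$ under the two laws is therefore
$$\frac12\sum_\pm\int\Big[\log\Big(1-\frac{x^2\gamma_\pm^2}n\Big)+\frac{x^2\gamma_\pm^2}n\Big](f-f_0)(x)\,dx .$$
On all of $\mathbb R\setminus\{0\}$ we have $f-f_0=\frac{ac_0}2|x|^{-1-a}+O(|x|^{-1-a-\delta})$. Integration by parts gives, for $\gamma\notin(-\infty,0)$,
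$$\int_0^\infty[\log(1+\gamma x^2)-\gamma x^2]\,a\,x^{-1-a}dx=\frac{\pi\,\gamma^{a/2}}{\sin(\pi a/2)}.$$
Since $2<a+\delta<4$, the difference equals
$$\frac{\pi\epsilon_n}{2n\sin(\pi a/2)}\sum_\pm(-\gamma_\pm^2)^{a/2}+O\big(n^{-(a+\delta)/2}\eta^{-C}\big).$$

We have $\Im(-g_j)\ge c\eta$. By Lemma 5.1, we may therefore replace $(-\gamma_\pm^2)^{a/2}$ by $(-g_j)^{a/2}=e^{\mathrm i\pi a/2}g_j^{a/2}$, with mean error $Cn^{-c}\eta^{-C}$. Exchanging the entries one at a time yields
$$\mathbb E\mathcal L-\mathbb E_{\rm Gauss}\mathcal L=\chi_a\epsilon_n\sum_jg_j^{a/2}+O(n^{1-c}\epsilon_n\eta^{-C}).$$

Next, $\int|\log(1-x\gamma)+x\gamma|^2|x|^{-1-a}dx\le C|\gamma|^a$. The Efron–Stein inequality and Lemma 5.1 give
$$\operatorname{Var}\mathcal L\le\sum_{j,t}\mathbb E|l|^2\le C\sum_{j,t}\big(n^{-1}\mathbb E|R^0_{jt}|^2+n^{-a/2}\eta^{-a}\big)\le Cn^{1-c}\eta^{-C}.$$
Finally, $\partial_z\mathcal L+nm_n$ does not depend on the entries. Cauchy's estimate on a disc of radius $\eta/2$, together with (5.1), finishes the proof. ∎

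**Lemma 5.3.** *Let $F$ be a random analytic function on a fixed disc with real center. Suppose that $F$ is real on the real axis, $|F|\le C$, and $\mathbb E|F(z)|\le\delta_n(\Im z)^{-C_0}$ for $\Im z>0$, where $\delta_n\ge1/n$. Then on any smaller concentric disc, $\mathbb E\sup(|F|+|F'|)\le C_\gamma n^\gamma\delta_n$ for every $\gamma>0$.*

*Proof.* Let $h=n^{-\gamma/C_0}$. For a large fixed $L$,
$$\sum_{l=0}^L(-1)^l\binom LlF(z+\mathrm ilh)=O(h^L)=O(1/n).$$
This bounds $\mathbb E|F(z)|$ for $\Im z\ge0$. Now use reflection and Cauchy's formula on a circle. ∎

### 5.2 Proof of Theorem 3.4

We work in the variable $\sigma=\sqrt z$, and transport $N$ and $\bar N$ accordingly. Fix compact intervals $\sqrt J\subset J_1\subset J_2\subset(\sqrt{\lambda_+},\infty)$, each in the interior of the next.

**Step 1: Separation of the large entries.** Let $\vartheta=n^{-c_1}$ and $\kappa=c_1/100$, where $c_1>0$ is chosen below. For each position $b=(j,t)$, take independent variables $W_b$ and $\beta_b$. They have the law of an entry of $Y_2/\sqrt n$ conditioned to have modulus at most $n^{-\kappa}$ and above $n^{-\kappa}$, respectively.

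Independently, call $b$ *large* with probability $\pi_n=\int_{|x|>n^{1/2-\kappa}}f$. Put $B_b=\beta_b-W_b$ for large $b$, and $B_b=0$ otherwise. We may take $Y_2/\sqrt n=W+B$. The expected number of large positions is
$$K=np'\pi_n\asymp n^{a\kappa}\,n\epsilon_n .$$

The matrix $V^{1/2}W$ is a sum of independent centered matrices of norm $O(n^{-\kappa})$, and its bilinear forms in unit vectors have variance $O(1/n)$. Its norm therefore differs by $o_{\mathbb P}(1)$ from that of the Gaussian matrix with the same covariance (Brailovskaya and van Handel, 2024, Section 2.2.1). The latter tends to $\sqrt{\lambda_+}$ (Bai and Silverstein, 1998).

Write $R=R_W$ and $\hat R=R_{W+B}$. With probability tending to one, $\|V^{1/2}W\|\le\inf J_2-c$, and then
$$cI\le R(\sigma)\le CI\qquad(\sigma\in J_2).\tag{5.3}$$
Call an index $q$ *bad* if
$$\sup_{J_2}\big(|R_{qq}-\Pi_{qq}|+|R'_{qq}-\Pi'_{qq}|\big)>\vartheta .$$
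On the norm event, Lemmas 5.1 and 5.3 bound the mean of this supremum by $Cn^{-c_2}$, with $c_2$ independent of $\kappa\le1/4$. Choose $c_1$ so small that $n^{-c_2}\le\vartheta^3$ and $K\le\vartheta^5n$.

Let $\mathcal A_n$ be the event that the norm bound holds and at most $\vartheta n$ indices are bad. It depends only on $W$, and $\mathbb P(\mathcal A_n)\to1$. In the rest of this subsection we condition on $W\in\mathcal A_n$.

"With overwhelming probability" (w.o.p.) means that the exceptional probability decays faster than every power of $n$. All quantities below are polynomially bounded, so such exceptions are negligible in expectations. W.o.p. there are at most $2K$ large positions, and at most $\log n$ in any row or column.

**Step 2: A sum rule.** Define
$$\Omega=\operatorname{diag}(-\Pi'_{qq}/\Pi_{qq}),\qquad\omega_b=\tfrac12(\Omega_{jj}+\Omega_{tt})=-\tfrac12\partial_\sigma\log g_j,\qquad M=-R'-\tfrac12(\Omega R+R\Omega).$$
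Then $M$ is bounded, and $M_{qq}=O(\vartheta)$ unless $q$ is bad.

Let $(\sigma,\phi)$ be an eigenpair for $W+B$ with $\sigma\in J_2$. Put
$$\xi=\mathcal H(B)\phi,\qquad h_b(\phi)=2B_b\phi_j\phi_t .$$
Then $\phi=R\xi$ and $\|\xi\|\le C$. The vector $\xi$ is supported on the set $\mathcal T$ of rows and columns containing a large position. Since $R'=-RDR$, we have $1=\phi^{\mathsf T}D\phi=-\xi^{\mathsf T}R'\xi$. Therefore
$$\sum_bh_b=\xi^{\mathsf T}\phi=\phi^{\mathsf T}R^{-1}\phi\ge c,\qquad\sum_b\omega_bh_b=\xi^{\mathsf T}\Omega\phi=1-\xi^{\mathsf T}M\xi .\tag{5.4}$$

We show that the last term is usually small. Call $q\ne q'$ *adjacent* if $\sup_{J_2}(|R_{qq'}|+|M_{qq'}|)>\vartheta$. The matrices $R$, $M$ and their derivatives are bounded, and $\sup|F|^2\le C\int(|F|^2+|F'|^2)$. So each index has at most $C\vartheta^{-2}$ neighbors.

Let $\mathcal E$ consist of the indices of $\mathcal T$ that are bad or have a neighbor in $\mathcal T$. Call a large position *exceptional* if its row or column is in $\mathcal E$.

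For $Q\in\{R,M\}$, obtain $Q^\circ$ by setting to zero the diagonal and the entries at adjacent pairs. Its entries are at most $\vartheta$, its columns have norm at most $C$, and $\|Q^\circ\|\le C/\vartheta$ by the Schur test. We use the following inequality of Tropp (2008). If a symmetric $d\times d$ matrix $Q^\circ$ has zero diagonal, and $\mathcal S$ contains each index independently with probability $\theta$, then for $r\ge2\log d$,
$$\big(\mathbb E\|Q^\circ_{\mathcal S\mathcal S}\|^r\big)^{1/r}\le C\Big(r\max_{q,q'}|Q^\circ_{qq'}|+\sqrt{\theta r}\,\max_q\|Q^\circ e_q\|+\theta\|Q^\circ\|\Big).$$
Given their sizes, the row and column parts of $\mathcal T$ are independent uniform subsets. Hence $\mathcal T$ can be coupled to lie w.o.p. in such an $\mathcal S$ with $\theta=CK/n$. Take $r=\log^2n$ and a net of $n$ points in $J_2$. We obtain $\sup_{J_2}\|Q^\circ_{\mathcal T\mathcal T}\|\le\vartheta^{1/2}$ w.o.p.

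On this event, $M_{\mathcal T\mathcal T}$ is within $C\vartheta^{1/2}$ of a matrix supported on $\mathcal E\times\mathcal E$. So for bounded $\xi,\xi'$ supported on $\mathcal T$,
$$|\xi^{\mathsf T}M\xi'|\le C\big(\vartheta^{1/2}+\|\xi_{\mathcal E}\|\,\|\xi'_{\mathcal E}\|\big).\tag{5.5}$$
Also $R_{\mathcal E,\mathcal T\setminus\mathcal E}$ is a submatrix of $R^\circ_{\mathcal T\mathcal T}$. For an eigenpair, (5.3) now gives
$$c\|\xi_{\mathcal E}\|^2\le\xi_{\mathcal E}^{\mathsf T}R\,\xi_{\mathcal E}\le\sum_{q\in\mathcal E}\xi_q\phi_q+C\vartheta^{1/2}\le\sum_{b\ \rm exc}|h_b|+C\vartheta^{1/2}.\tag{5.6}$$

For an interval $I\subset J_2$, write $N=N(I)$ and
$$H_b=\sum_{\sigma_i\in I}\omega_b(\sigma_i)h_b(\phi_i),\qquad H_b^+=\sum_{\sigma_i\in I}|h_b(\phi_i)| .$$
Summing (5.4)–(5.6) over the eigenvalues in $I$, we get
$$N\le C\sum_bH_b^+\ \text{ always},\qquad\Big|N-\sum_bH_b\Big|\le C\vartheta^{1/2}N+C\sum_{b\ \rm exc}H_b^+\ \text{ w.o.p.}\tag{5.7}$$

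**Step 3: Integration over one entry.** The sub-probability density of $B_b$ on the event that $b$ is large is
$$\nu_b(s)=\sqrt n\,f\big(\sqrt n(s+W_b)\big)\,\mathbf 1(|s+W_b|>n^{-\kappa}).$$
It satisfies $|s|\nu_b(s)\le CK/n^2$. Let $N_b$ be the count when $B_b$ is set to zero. By interlacing, $|N-N_b|\le2$. Independence of the positions gives, for any function $\varphi$,
$$\mathbb E\sum_bH_b\,\varphi(N_b)=\mathbb E[L\,\varphi(N)],\qquad L=\frac1{1-\pi_n}\sum_{b\text{ not large}}\int H_b^{(s)}\nu_b(s)\,ds .\tag{5.8}$$
Here $H_b^{(s)}$ is computed after making $b$ large with $B_b=s$. Define $L^+$ and $L^{\rm exc}$ in the same way from $H_b^+$ and from $H_b^+\mathbf 1(b\text{ exceptional})$.

The positive eigenvalues are almost surely simple. They are Lipschitz in $s$, and first-order perturbation theory gives $h_b(\phi_i)=s\,\partial_s\sigma_i$. By the area formula,
$$\int\sum_{\sigma_i\in I}|h_b(\phi_i)|\,\nu_b(s)\,ds=\int_I\ \sum_{s\in\mathcal Z_b(\sigma)}|s|\,\nu_b(s)\,d\sigma .\tag{5.9}$$
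By (5.2), for almost every $\sigma$ the set $\mathcal Z_b(\sigma)$ consists of the at most two real roots of
$$(1-s\hat R_{jt})^2=s^2\hat R_{jj}\hat R_{tt}.$$
For $H_b$, formula (5.9) acquires the factor $\omega_b(\sigma)\operatorname{sgn}h_b$.

In particular $L^+\le CK|I|$ always. By (5.7) and (5.8),
$$\mathbb EN^r\le CK|I|\,\mathbb E(N+2)^{r-1}.$$
Hence $\|N\|_{L^r}\le C_r(1+K|I|)$. So w.o.p. every interval of length $1/K$ in $J_2$ contains at most $n^\kappa$ eigenvalues.

Now let $I\subset J_1$ with $|I|\ge1/K$. Discard the $\sigma\in I$ within $\vartheta/K$ of an eigenvalue. These form a set of measure at most $Cn^\kappa\vartheta|I|$. The matrix $\hat R-R$ has rank $O(K)$. Removing the $O(K)$ terms with $\sigma_i\in J_2$ leaves a bounded matrix of rank $O(K)$. For the remaining $\sigma$, therefore,
$$\|\hat R-R\|_1\le CK+C\sum_{\sigma_i\in J_2}|\sigma-\sigma_i|^{-1}\le CKn^\kappa/\vartheta\le n\vartheta^3 .$$
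Combine this with $\|R\|_F^2\le Cn$ and the bound on the number of bad indices. For all but $C\vartheta n^2$ positions, the $\{j,t\}$ block of $\hat R$ is $\operatorname{diag}(\Pi_{jj},\Pi_{tt})+O(\vartheta)$.

At such a position the two roots are $\pm g_j^{-1/2}+O(\vartheta)$. At each root $\phi=s\hat RP\phi$, so $h_b=s^2(P\phi)^{\mathsf T}\hat R(P\phi)>0$. By Assumption 4,
$$\omega_b\sum_{s\in\mathcal Z_b}|s|\nu_b(s)=\omega_b\,\frac{a\epsilon_n}n\,g_j^{a/2}\big(1+O(n^{-c})\big)=-\frac{\epsilon_n}n\,\partial_\sigma g_j^{a/2}\,\big(1+O(n^{-c})\big).$$
Summed over $b$ and integrated over $I$, the main term is $\bar N=\bar N(I)$. All discarded pairs $(b,\sigma)$ contribute at most $Cn^\kappa\vartheta K|I|\le n^{-c}\bar N$.

Finally, the degree bound shows that at most $C\vartheta n^2$ positions would be exceptional if made large. We conclude that w.o.p.
$$|L-\bar N|\le Cn^{-c}\bar N,\qquad L^+\le C\bar N,\qquad L^{\rm exc}\le Cn^{-c}\bar N .\tag{5.10}$$

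**Step 4: Moments.** Let $\Delta=N-\bar N$ and $\Delta_b=N_b-\bar N$. By (5.8),
$$\mathbb E\Delta^r=\mathbb E\Big[\Big(N-\sum_bH_b\Big)\Delta^{r-1}\Big]+\mathbb E\sum_bH_b\big(\Delta^{r-1}-\Delta_b^{r-1}\big)+\mathbb E\big[(L-\bar N)\Delta^{r-1}\big].$$
For $r=1$, (5.7) and (5.10) give $|\mathbb E\Delta|\le Cn^{-c}\bar N$.

For even $r$, use $|\Delta-\Delta_b|\le2$ and $|H_b|\le CH_b^+$, and apply (5.8) with $L^+$ and $L^{\rm exc}$. This gives
$$\mathbb E\Delta^r\le1+C_rn^{-c}\,\mathbb E\Delta^r+C_rn^{-c}\bar N\,\mathbb E(|\Delta|+2)^{r-1}+C_r\bar N\,\mathbb E(|\Delta|+2)^{r-2}.$$
Hölder's inequality yields the asserted moment bound.

An interval shorter than $1/K$ lies in one of length $1/K$, for which $\bar N\asymp n^{-a\kappa}$. So both assertions hold for it as well. ∎

### 5.3 Quadratic forms near the real axis

Call a random vector $x\in\mathbb R^n$ a *probe* if it is independent of the noise and, for every deterministic complex matrix $A$,
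$$\mathbb E|x^{\mathsf T}Ax-n^{-1}\operatorname{Tr}A|^2\le Cn^{-2}\|A\|_F^2 .\tag{5.11}$$
This implies $\mathbb E\|Ax\|^4\le Cn^{-2}\|A\|_F^4$.

Split $G=G^{\rm in}+G^{\rm out}$ and $m_n=m^{\rm in}+m^{\rm out}$ according to whether the eigenvalue lies in $J$. Let $\lambda_0\in J$ be deterministic and bounded away from the endpoints. For fixed $\zeta$ with $\Im\zeta>0$, put $z=\lambda_0+\ell_n\zeta$, $F(z)=x^{\mathsf T}G(z)x$, and
$$\Theta_n(\zeta)=\frac{F(z)-\underline s(z)}{\ell_n},\qquad\Theta_n^0=\frac{n^{-1/2}Z_n+\chi_a\epsilon_n\varrho(\lambda_0)}{\ell_n},$$
where $Z_n=\sqrt n\,\big(x^{\mathsf T}G^{\rm out}(\lambda_0)x-m^{\rm out}(\lambda_0)\big)$. In the proofs, expectations are conditional on $\mathcal A_n$. All estimates are locally uniform in $\zeta$.

**Proposition 5.1.** *We have $\Theta_n(\zeta)=O_{\mathbb P}(1)$ and $\Im\Theta_n(\zeta)\ge-o_{\mathbb P}(1)$. With $C$ independent of $\zeta$,*
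$$\limsup_n\mathbb E\min\big(1,|\Theta_n(\zeta)-\Theta_n^0|\big)\le C(\Im\zeta)^{-1/2}\,\mathbf 1(a=3).$$
*Moreover, at $\lambda_0$,*
$$n^{-1}\operatorname{Tr}(G^{\rm out})^2=\underline s'+o_{\mathbb P}(1),\qquad n^{-1}\sum_t|G^{\rm out}_{tt}-\underline s|^2=o_{\mathbb P}(1).\tag{5.12}$$

*Proof.* Theorem 3.4 gives $\mathbb E|N-\bar N|\le C(\bar N^{1/2}+n^{-c}(1+\bar N))$ for every interval. Integrate by parts, using intervals with one endpoint at $\Re z$. For $z$ in a small disc around $\lambda_0$ with $\eta=\Im z>0$, we get
$$\mathbb E\Big|m^{\rm in}(z)-\epsilon_n\int_J\frac{\varrho(\lambda)\,d\lambda}{\lambda-z}\Big|\le C\Big(\sqrt{\frac{\epsilon_n}{n\eta}}+\frac{n^{-c}}{n\eta}+n^{-c}\epsilon_n\log\frac2\eta\Big).\tag{5.13}$$
By the estimate on $\mathbb EN$, the same bound holds for $n^{-1}(\mathbb E\|G^{\rm in}\|_F^2)^{1/2}$. By (5.11), it then holds for $\mathbb E|x^{\mathsf T}G^{\rm in}x-m^{\rm in}|$.

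By Plemelj's formula, the function
$$m^{\rm out}(z)-\underline s(z)-\epsilon_n\Big(\chi_a\varrho(z)-\int_J\frac{\varrho(\lambda)\,d\lambda}{\lambda-z}\Big)$$
continues to a bounded analytic function on the disc, real on the real axis. By Lemma 5.2 and (5.13), its mean modulus is at most $C\ell_nn^{-c}\eta^{-C}$. Lemma 5.3 shows that it and its derivative are $o_{\mathbb P}(\ell_n)$ near $\lambda_0$.

This proves the first part of (5.12). The second part holds because few indices are bad, and $-\sigma G^{\rm out}$ differs from the lower right block of $R$ by a bounded matrix of rank $O(K)$.

Now take $z=\lambda_0+\ell_n\zeta$. By (5.11),
$$x^{\mathsf T}G^{\rm out}(z)x-m^{\rm out}(z)=n^{-1/2}Z_n+o_{\mathbb P}(\ell_n).$$
The right side of (5.13), divided by $\ell_n$, is $C\{\epsilon_n/(n\ell_n^3\,\Im\zeta)\}^{1/2}+o(1)$. The ratio $\epsilon_n/(n\ell_n^3)$ equals $c_0$ if $a=3$, and tends to zero otherwise. Adding the inner and outer parts gives tightness and the displayed bound.

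Finally, $\Im F\ge\Im\,x^{\mathsf T}G^{\rm out}x=\eta\,(\underline s'(\lambda_0)+o_{\mathbb P}(1))$, which gives the lower bound on $\Im\Theta_n$. ∎

At $a=3$ the difference $\Theta_n-\Theta_n^0$ is not negligible. We show that it nevertheless does not affect the means of analytic functions. From now on $T_n$ is computed from $\operatorname{Tr}S_{22}-\operatorname{Tr}V$, which changes it by $o_{\mathbb P}(1)$.

**Proposition 5.2.** *For $\theta>0$ and every bounded $\varphi$ with bounded continuous derivative,*
$$\mathbb E\big[\varphi(T_n)\big(e^{\mathrm i\theta\Theta_n(\zeta)}-e^{\mathrm i\theta\Theta_n^0}\big)\big]\to0 .$$

*Proof.* Put $\Phi=\varphi(T_n)e^{\mathrm i\theta\Theta_n(\zeta)}$. Since $\Im F\ge0$, it is bounded, locally uniformly in $\zeta$. So for $a\ne3$ the claim follows from Proposition 5.1.

Let $a=3$. It suffices to prove that, for each $\zeta$,
$$\partial_\zeta\mathbb E\Phi=\mathrm i\theta\,\mathbb E\big[(F'(z)-\underline s'(z))\Phi\big]\to0 .\tag{5.14}$$
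Indeed, Vitali's theorem then allows us to replace $\zeta$ by $\mathrm iv$ for any fixed $v$. By Proposition 5.1 the remaining error is $O(v^{-1/2})$, and we let $v\to\infty$.

*Dilation changes the law very little.* Evaluate $\omega_b$, $\Omega$ and $M$ at $\sigma_0=\sqrt{\lambda_0}$. Consider the vector field
$$\mathcal D=\sum_{b\ \rm large}\omega_b\tilde B_b\,\partial_{\beta_b},\qquad\tilde B_b=\beta_b-n^{-\kappa}\operatorname{sgn}\beta_b .$$
Here $|\tilde B_b-B_b|\le2n^{-\kappa}$, and $\tilde B_b$ vanishes at the boundary of the support of $\beta_b$.

Condition on $W$, $x$ and the set of large positions. Integration by parts gives $\mathbb E\mathcal D\Phi=-\mathbb E[U\Phi]$, where $U$ is a sum of independent centered terms, one for each large position. These terms are bounded because $|xf'|\le Cf$. Hence $|\mathbb E\mathcal D\Phi|\le C\sqrt K$. Also
$$\mathcal D\operatorname{Tr}S_{22}=2\sum_b\omega_b\tilde B_b[V(W+B)]_b$$
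has mean modulus at most $CK$. Since $\mathcal D\Theta_n=\sqrt n\,\mathcal DF$, $K\asymp n^{1/2+3\kappa}$ and $b_n\asymp n^{1/3}$, we get
$$|\mathbb E[\Phi\,\mathcal DF]|\le Cn^{-1/2}\big(\sqrt K+K/b_n\big)\to0 .\tag{5.15}$$

*Dilation acts as a translation.* View $x$ as the vector $(0,x)\in\mathbb R^{p'+n}$. At $\sigma=\sqrt z$, put
$$\phi=\hat Rx,\qquad\xi=\mathcal H(B)\phi=R^{-1}(\hat R-R)x,\qquad A(\sigma)=x^{\mathsf T}(\hat R-R)x .$$
Theorem 3.4 gives $\mathbb E\|\hat R\|_F^4\le Cn^2$. So $\|\phi\|$ and $\|\xi\|$ are bounded in $L^4$. W.o.p.,
$$\mathcal DA=\xi^{\mathsf T}\Omega\phi+O(n^{-\kappa}\log n)\|\phi\|^2 .$$
In particular $\mathcal DF$ and $F'$ are bounded in $L^2$. Since $\phi=R(x+\xi)$, we have $A'=2x^{\mathsf T}R'\xi+\xi^{\mathsf T}R'\xi$. Therefore
$$\mathcal DA+A'=-\xi^{\mathsf T}M\xi+\xi^{\mathsf T}(\Omega R+2R')x+o_{\mathbb P}(1).$$
The middle term is $O_{\mathbb P}(\sqrt{K/n})$ by (5.11), because $\xi$ is supported on $\mathcal T$.

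For the first term, fix a large $l$ and let $I=[\sigma_0-ln^{-1/2},\sigma_0+ln^{-1/2}]$. Write
$$\hat R-R=\sum_{\sigma_i\in I}\frac{\phi_i\phi_i^{\mathsf T}}{\sigma-\sigma_i}+Q .$$
By Theorem 3.4 and the rank bound of Step 3, $\mathbb E\|Qx\|^2\le Cn^{-1}\mathbb E\|Q\|_F^2\le C/l+o(1)$. Thus, with $\xi_i=\mathcal H(B)\phi_i$,
$$\xi=\sum_{\sigma_i\in I}\frac{\phi_i^{\mathsf T}x}{\sigma-\sigma_i}\,\xi_i+O_{\mathbb P}(l^{-1/2})+o_{\mathbb P}(1).$$
The number of terms and their coefficients are tight. By (5.8) and (5.10), $\mathbb E\sum_{b\ \rm exc}H_b^+\le Cln^{-c}$. So (5.5) and (5.6) give $\xi_i^{\mathsf T}M\xi_{i'}=o_{\mathbb P}(1)$ for all $\sigma_i,\sigma_{i'}\in I$. Letting $l\to\infty$, we obtain $\mathcal DA+A'=o_{\mathbb P}(1)$.

Finally, $x^{\mathsf T}\hat Rx=-\sigma F$ and $F-\underline s=o_{\mathbb P}(1)$. By (5.11) and the definition of $\mathcal A_n$, both $x^{\mathsf T}Rx+\sigma\underline s$ and its derivative are $o_{\mathbb P}(1)$. Hence
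$$\mathcal DF=-2\sigma\,(F'-\underline s')+o_{\mathbb P}(1).$$
The $L^2$ bounds and (5.15) now give (5.14). ∎

### 5.4 Proofs of Theorems 3.1–3.3

For every unit vector $u\in\mathbb R^m$, the vector $Y_1^{\mathsf T}u/\sqrt n$ is a probe. By Schur's formula, the upper left $m\times m$ block of $(S_n-z)^{-1}$ is
$$-z^{-1}\big(I_m+n^{-1}\Lambda^{1/2}Y_1G(z)Y_1^{\mathsf T}\Lambda^{1/2}\big)^{-1}.\tag{5.16}$$

First fix a nonreal $z$ near $J$. By Lemma 5.2 and (5.11), the Stieltjes transform of $\mu_k$ is $-1/\{z(1+\alpha_k\underline s(z))\}+o_{\mathbb P}(1)$. So $\mu_k$ converges weakly in probability. To the right of $\lambda_+$, the limit consists of one atom, of mass $\lim\rho_k$ at $\lim\psi_k$. In particular $\mu_k(J)=\rho_k+o_{\mathbb P}(1)$.

Next take $\lambda_0=\psi_k$, $x=Y_1^{\mathsf T}u_k/\sqrt n$ and $z=\psi_k+\ell_n\zeta$, and abbreviate $\underline s'=\underline s'(\psi_k)$. Write the matrix inverted in (5.16) in the basis $(u_l)$. By Proposition 5.1 and polarization:

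- its off-diagonal entries are $O_{\mathbb P}(\ell_n)$;
- its $l$th diagonal entry tends to $1-\alpha_l/\alpha_k\ne0$ for $l\ne k$;
- its $k$th diagonal entry is $\alpha_k\ell_n\big(\underline s'\zeta+\Theta_n(\zeta)+o(1)\big)$.

Let $\tilde\mu_n$ be the law of $(\lambda_k^*-\psi_k)/\ell_n$ given the data. Since $\rho_k=1/(\psi_k\alpha_k\underline s')$ and $\Im\Theta_n\ge-o_{\mathbb P}(1)$,
$$\int\frac{\tilde\mu_n(d\lambda)}{\lambda-\zeta}=-\frac1{\zeta+\Theta_n(\zeta)/\underline s'}+o_{\mathbb P}(1).\tag{5.17}$$

**Proof of Theorem 3.1.** The off-diagonal entries of $V$ contribute $O_{\mathbb P}(1)=o_{\mathbb P}(b_n)$ to the trace. The diagonal terms are independent, and $\sum_{j,t}\mathbb P(V_{jj}Y_{2,jt}^2>nb_nx')\to x'^{-a/2}$. The classical stable limit theorem gives $T_n\Rightarrow T$.

We also use the central limit theorem for quadratic forms (Bai and Yao, 2008, Section 7). Let $A$ be symmetric with bounded norm, and let $\xi$ have i.i.d. standardized entries with fourth cumulant $\kappa_4$. Then $n^{-1/2}(\xi^{\mathsf T}A\xi-\operatorname{Tr}A)$ is asymptotically normal, with variance $n^{-1}(2\operatorname{Tr}A^2+\kappa_4\sum_tA_{tt}^2)$. Apply this given $Y_2$, using (5.12). It shows that $Z_n/\underline s'$ is asymptotically $\mathcal N(0,\tau_k^2)$ and asymptotically independent of $T_n$.

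Pass to a subsequence along which $\Gamma_k/\ell_n\to\gamma$ and $\tau_k/(\ell_n\sqrt n)\to\tau$. Then
$$\Theta_n^0/\underline s'\ \Rightarrow\ \tau\mathsf Z+\gamma\cot\tfrac{\pi a}2+\mathrm i\gamma .$$
Every limit in law $\Theta$ of $\Theta_n(\zeta)$ or $\Theta_n^0$ has $\Im\Theta\ge0$, so
$$-\frac1{\underline s'\zeta+\Theta}=\mathrm i\int_0^\infty e^{\mathrm i\theta(\underline s'\zeta+\Theta)}d\theta .$$
Apply Proposition 5.2 and Fubini's theorem to joint subsequential limits. The left side of (5.17) is bounded, so
$$\mathbb E\Big[\varphi(T_n)\int\frac{\tilde\mu_n(d\lambda)}{\lambda-\zeta}\Big]\to\mathbb E\varphi(T)\cdot\mathbb E\,\frac{-1}{\zeta+\tau\mathsf Z+\gamma\cot\frac{\pi a}2+\mathrm i\gamma}.$$
The last factor is the Stieltjes transform of the law of $\tau\mathsf Z+\gamma(\mathsf C-\cot\frac{\pi a}2)$. This proves joint weak convergence to a product law. Both marginals are continuous, so the distribution functions converge uniformly. Every subsequence contains one of this kind, which proves the theorem. ∎

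**Proof of Theorem 3.2.** Here $\tau=0$, so $\Theta_n/\underline s'\to\gamma(\cot\frac{\pi a}2+\mathrm i)$ in probability along the subsequences above. Part (a) follows from (5.17).

By (a), an interval of length $2\Gamma_k$ carries mass $\rho_k/2+o_{\mathbb P}(1)$. By Theorem 3.4, it contains at most $Cn^{3-a}$ eigenvalues with probability tending to one. This gives the lower bound in (b).

For the upper bound, take $\gamma'>0$ small and partition $J$ into intervals $I$ with $|I|\asymp n^{\gamma'}/(n\epsilon_n)$. Let $P_I$ be the spectral projection of $Y_2^{\mathsf T}VY_2/n$ for $I$. Theorem 3.4 with large $r$, and the Hanson–Wright inequality, show that with probability tending to one
$$Y_1P_IY_1^{\mathsf T}\ge\tfrac12N(I)\,I_m\ge cn^{\gamma'}I_m\quad\text{for all }I .$$
Let $(v',v'')\in\mathbb R^m\times\mathbb R^{p'}$ be a unit eigenvector of $S_n$ with eigenvalue $\lambda\in I$. Then $S_{21}v'=(\lambda-S_{22})v''$. Projecting onto the spectral subspace of $S_{22}$ for $I$ gives
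$$|I|^2\ge\frac cn\|P_IY_1^{\mathsf T}\Lambda^{1/2}v'\|^2\ge cn^{\gamma'-1}\|v'\|^2 .$$
Thus $\|v'\|^2\le Cn^{a-3+\gamma'}$, and $\gamma'$ is arbitrarily small. ∎

**Proof of Theorem 3.3.** By Theorem 3.1 the mean measures $\mathbb E\tilde\mu_n$ are tight. By Theorem 3.4 the number of atoms of $\tilde\mu_n$ in each bounded interval is tight. Together these give the first assertion.

Let $\tilde\mu$ be a subsequential limit in law of $\tilde\mu_n$, with Stieltjes transform $\tilde m$. By (5.17) and Proposition 5.1,
$$\Im\big(-1/\tilde m(\mathrm iv)-\mathrm iv\big)\to\gamma>0\quad\text{in probability as }v\to\infty .$$
For a compactly supported probability measure, this limit is zero. So $\tilde\mu$ almost surely has unbounded support.

Fix $r$. With probability as close to one as we like, $\tilde\mu$ gives mass above some fixed $\varepsilon'>0$ to each of $r$ disjoint open subintervals of a fixed bounded interval. This is an open condition in the weak topology, so it passes to $\tilde\mu_n$. The number of atoms in the bounded interval is tight. Hence each subinterval contains an atom whose mass is bounded below in probability. ∎

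### 5.5 Proofs of the corollaries

**Proof of Corollary 4.1.** Let $Y=(Y_1,\dots,Y_n)$ and $S_0=YY^{\mathsf T}/n$. The law of $Y$ is invariant under signed permutations of its rows. So we may replace $u$ by an independent uniform signed permutation $x$ of $u$.

This $x$ satisfies (5.11) in dimension $p$. For the off-diagonal part, use the random signs. The diagonal part is a linear permutation statistic, with variance at most $(p-1)^{-1}\sum_ju_j^4\sum_j|A_{jj}|^2$.

Apply Section 5.3 to $Y^{\mathsf T}$ with $V=I$, exchanging $n$ and $p$. Let $s$ be the Marčenko–Pastur transform for $S_0$, so that $zs(z)=-w/(w-1)$. Then Propositions 5.1 and 5.2 hold for $F=x^{\mathsf T}(S_0-z)^{-1}x$, with $F-s$ compared to
$$p^{-1/2}Z_p+\chi_a\epsilon_n\,\frac{a}{2\psi'}\,(\alpha-1)^{-a/2-1}.$$

By (5.11) and (5.12), the diagonal of $G^{\rm out}$ contributes $o_{\mathbb P}(1)$ to $Z_p$. Given the permutation, the rest is a quadratic form in independent signs, with variance $2p\sum_{j\ne l}x_j^2x_l^2(G^{\rm out}_{jl})^2$. A transposition changes this variance by $O(1/p)$, so it concentrates around $2(s'-s^2)$. The central limit theorem for quadratic forms gives $Z_p\Rightarrow\mathcal N(0,2(s'-s^2))$.

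The Sherman–Morrison formula replaces (5.16) by
$$x^{\mathsf T}(S_n-z)^{-1}x=\frac{F}{\alpha+(\alpha-1)zF}.$$
At $z=\psi$ we have $(zs)'=1/\{\psi'(\alpha-1)^2\}$. Hence the atom has mass $\alpha\psi'/\psi$, and (5.17) holds with $1/\underline s'$ replaced by $\psi\psi'(\alpha-1)^2$. This gives the stated $\Gamma$. The identity
$$\psi^2(s'-s^2)=\frac{y_n\alpha^2}{\psi'(\alpha-1)^4}$$
gives $\tau^2=2\alpha^2\psi'$. The eigenvalue counts of $S_n$ and $S_0$ differ by $O(1)$, so the arguments of Section 5.4 based on (5.17) apply unchanged.

Finally, $p^{-1}\operatorname{Tr}S_n=1+O_{\mathbb P}(n^{4/a-2})$. This error is $o_{\mathbb P}(\ell_n)$, because $4/a-2<1-a/2$ for $2<a<4$. ∎

**Proof of Corollary 4.2.** By Theorem 3.4, the eigenvalue of rank $\lfloor r_k+xd_k\rfloor$ equals $\psi_k-\Gamma_k(\cot\frac{\pi a}2+x+o_{\mathbb P}(1))$. The mass of $\mu_k$ to the right of $J$ tends to zero in probability. Now apply Theorem 3.2(a). ∎
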